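# Prediction-Powering Every E-Process, and the Exact Price of Doing So

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered e-values replace costly labels by cheap predictions while keeping finite-sample validity. The existing general construction needs a product of bounded factors, each computable from the observed past, and a labelling probability above a floor set by those bounds. We remove all of these conditions by betting on the coins that decide which labels are collected, and then minimizing over the missing labels. For e-processes with Lipschitz logarithm, we determine the exact minimax loss in growth rate at every labelling budget and every level of prediction error. A closed-form procedure attains it, and no adaptive procedure does better. For i.i.d. data with arbitrary covariates and any closed null on a compact label space, the construction attains the optimal growth rate against every alternative while learning which labels to collect.

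## 1. Introduction

In many studies the outcome of interest is costly to measure, while a model can guess it almost for free. Prediction-powered inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024) uses a small random set of true labels to correct such guesses. When data arrive in a stream, it is natural to do this with e-values and e-processes, whose guarantees survive continuous monitoring (Ramdas et al., 2023).

Csillag et al. (2025) gave a general construction of this kind. They start from an e-value $E_n=\prod_{i\le n}e_i(Y_i)$ and debias each imputed factor by inverse-probability weighting. Their Theorem 2.1 shows that validity is preserved. Their Theorem 2.2 bounds the loss in growth rate by a constant times the mean prediction error. (It is stated with a conditional Wasserstein distance. The proof conditions on $Y_i$, so we read that distance as a mean absolute error.)

This leaves three gaps. First, the factors must lie in intervals $[a_i,b_i]$ with $a_i>0$, and each label must be collected with probability at least $1-a_i/b_i$. Second, the result can be computed only if the function $e_i$ is known in round $i$, which fails once $e_i$ depends on an earlier label that was not collected. Third, the power bound has no converse.

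Related work addresses optimality in particular settings. Xu et al. (2025) and Kuang et al. (2025) decide at random whether to compute a whole e-value, and the latter prove optimality among rescalings of that e-value. Xu et al. (2024), Hsu & Shekhar (2026) and Zhou et al. (2026) optimize labelling for tests of a bounded mean. Zhou et al. prove optimality among tests that bet on the prediction-corrected estimate. Tenzer et al. (2026) bet on predictions under label-shift or concept-shift assumptions. To our knowledge, no earlier result covers general e-processes or identifies the least possible loss for them.

Our starting point is that the labelling coins have a known law, whatever the labels are. Suppose that the missing labels could rescue the null only by looking very different from the collected ones. Then the coins must have behaved suspiciously, and a bet on the coins would have paid off. We therefore charge each completion of the data for how suspicious it makes the coins. Taking a worst case over uninspected records is the logic of risk-limiting election audits (Stark, 2008), and minimizing an e-value over unknown quantities is familiar from universal inference (Wasserman et al., 2020).

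**Our contributions**

1. We give every e-value and every e-process a valid counterpart that uses only observed data. No boundedness, product structure or floor on the labelling probability is needed (Theorem 2.1).
2. We find the exact minimax loss in growth rate for e-processes with Lipschitz logarithm, as a function of the budget and the mean prediction error. The lower bound holds for all adaptive procedures. In the setting of Csillag et al., we obtain a loss quadratic in the error, with the best constant (Theorems 2.2 and 2.3).
3. For i.i.d. data, we attain the best growth rate over all tests and all labelling policies within a budget. The null need not be convex or defined by a mean (Theorem 2.5).

## 2. A General Method

The data $Z_i=(X_i,Y_i)$ take values in standard Borel spaces and may have any joint law. A null $H_0$ is any set of such laws. In round $i$ the analyst sees $X_i$, picks $\pi_i\in[0,1]$, and sees $Y_i$ if the coin $\xi_i=\mathbf 1\{U_i\le\pi_i\}$ equals one. The $U_i$ are i.i.d. uniform and independent of the data. A quantity is *available* in round $i$ if it is a measurable function of $X_i$ and of what was observed earlier. We require this of $\pi_i$.

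Write $\mathcal F_n=\sigma(Z_{1:n},\xi_{1:n})$. An e-value is a nonnegative variable with mean at most one under $H_0$. An e-process is an adapted process that is an e-value at every bounded stopping time. We write $\mathrm{kl}(p\|q)$ for the Bernoulli relative entropy and set $0\cdot\infty=0$.

### 2.1 Hypothesis testing

Let $E_n=E_n(Z_{1:n})\in[0,\infty]$ be any Borel statistic of the full data, called the *base*. An *audit* is a sequence of nonnegative Borel functions $M_n(z_{1:n},\xi_{1:n})$ which, for every fixed data sequence $z$, is a martingale in the coins with $M_0=1$. Mixtures of audits are audits.

A *completion* is a sequence $z_{1:n}$ that agrees with all covariates and all collected labels. We define

$$
E^{\rm aud}_n:=\inf_{\text{completions }z}\;E_n(z)\,M_n(z,\xi_{1:n}).\tag{1}
$$

An infimum of this kind is universally measurable, which suffices below. Let $W_n=E_n(Z_{1:n})M_n(Z_{1:n},\xi_{1:n})$ be the same product at the true data.

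**Theorem 2.1.** *For every labelling policy and every audit, $E_n^{\rm aud}$ depends only on observed data, and $E_n^{\rm aud}\le W_n$. If $E_n$ is an e-value, so are $W_n$ and $E^{\rm aud}_n$. Moreover:*

*(i) If $(E_n)$ is a test supermartingale for $(\mathcal F_n)$, so is $(W_n)$, and $(E_n^{\rm aud})$ is an e-process. Here $E_n$ may also depend on $\xi_{1:n-1}$.*

*(ii) If $(E_n)$ is an e-process for the filtration of the data, then $(W_n)$ and $(E^{\rm aud}_n)$ are e-processes for $(\mathcal F_n)$.*

Any nonnegative observable lower bound on (1) is therefore valid too, and there is often one in closed form. Let $\hat Y_i$ be a prediction available in round $i$. Let $\tilde Y_i$ equal $Y_i$ if $\xi_i=1$ and $\hat Y_i$ otherwise. We consider two types of base with values in $(0,\infty)$.

- **(A) Available factors.** $E_n=\prod_{i\le n}e_i(Y_i)$, with each function $e_i$ available in round $i$. Put $\Delta_i(y)=\log\bigl(e_i(\hat Y_i)/e_i(y)\bigr)$.
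- **(B) Lipschitz logarithm.** There are Borel pseudometrics $d_i$ such that $|\log E_n(x,y)-\log E_n(x,y')|\le\sum_{i\le n}d_i(y_i,y_i')$ for all $n,x,y,y'$. Put $\Delta_i(y)=d_i(\hat Y_i,y)$.

Write $\Delta_i=\Delta_i(Y_i)$ and suppose $0<\pi_i<1$. Choose available numbers $s_i>0$ with $s_ie^{\Delta_i(y)}\le1$ for all $y$, and set

$$
\hat E_n:=E_n(X_{1:n},\tilde Y_{1:n})\prod_{i\le n:\,\xi_i=0}\frac{s_i}{1-\pi_i}\;\prod_{i\le n:\,\xi_i=1}\frac{1-s_ie^{\Delta_i}}{\pi_i}.\tag{2}
$$

Rounds with $\pi_i=1$ can be included by taking $s_i=0$. Computing (2) takes one evaluation of the base, on the imputed data.

For type (A) with $s_i=1-\pi_i$, formula (2) is exactly the e-value of Csillag et al. Their floor on $\pi_i$ is what makes this particular $s_i$ admissible.

We measure the price of using $F_n$ in place of the full-data base by

$$
\mathrm{Loss}(F_n):=\tfrac1n\,\mathbb E\log(E_n/F_n).
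$$

For $\pi\in(0,1)$, $c>0$ and $\epsilon\in[0,1]$, define

$$
L(\epsilon):=\min_{0<s\le e^{-c}}\bigl\{(1-\epsilon)\,\mathrm{kl}(1-\pi\|s)+\epsilon\,\mathrm{kl}(1-\pi\|se^c)\bigr\}.
$$

When $\pi>1-e^{-c}$, also put $\kappa:=\mathrm{kl}\bigl(1-\pi\,\|\,(1-\pi)e^c\bigr)$.

**Theorem 2.2.** *There is an audit for which $\hat E_n\le E^{\rm aud}_n$, with $\hat E_n=E_n^{\rm aud}=W_n$ for type (A). The following hold under every law of the data.*

*(i) For type (B),*

$$
\mathrm{Loss}(\hat E_n)\le\frac1n\sum_{i=1}^n\mathbb E\bigl[\mathrm{kl}(1-\pi_i\|s_ie^{\Delta_i})+2(1-\pi_i)\Delta_i\bigr].
$$

*For type (A), the second summand is absent and equality holds.*

*(ii) Suppose $\pi_i=\pi$ and $0\le\Delta_i(\cdot)\le c$. Let $\epsilon=\frac1{cn}\sum_{i\le n}\mathbb E\Delta_i$, and let $\bar E_n$ be the uniform average of (2) over constants $s_i=s\in(0,e^{-c})$. For type (B),*

$$
\mathrm{Loss}(\bar E_n)\le L(\epsilon)+2(1-\pi)c\,\epsilon+\frac{\log(n+1)}n.\tag{3}
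$$

*For type (A), the middle term is absent.*

*(iii) For type (A) with $\Delta_i(\cdot)\le c$, $\pi_i=\pi>1-e^{-c}$ and $s_i=1-\pi$,*

$$
\mathrm{Loss}(\hat E_n)\le\frac{\kappa}{c^2n}\sum_{i=1}^n\mathbb E\Delta_i^2 .
$$

As an average of valid processes, $\bar E_n$ is valid, and it does not use the value of $\epsilon$.

We next show that (3) cannot be improved, even with much more freedom. A *procedure* sees all covariates, queries $N_n$ labels adaptively in any order, may randomize, and returns an e-value $F_n$ for the null. It may know the alternative $Q$ and need not use the base. A sequence of procedures has *budget $\pi$* if $Q(N_n>(\pi+\eta)n)\to0$ for every $\eta>0$. Sampling with $\pi_i=\pi$ has this property.

**Theorem 2.3.** *Fix $\pi,\epsilon\in(0,1)$ and $c,\delta>0$.*

*(i) There are a finite metric label space, a constant prediction within distance $c$ of every label, and an i.i.d. alternative with $\mathbb E\Delta_i=c\epsilon$, for which the following holds. For each $n$ there are a simple null and a base e-process of type (B) such that every sequence of procedures with budget $\pi$ has*

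$$
\liminf_{n}\mathrm{Loss}(F_n)\ge L(\epsilon)+2(1-\pi-\delta)c\,\epsilon .
$$

*If $\pi>1-e^{-c}$ and $\epsilon$ is small enough in terms of $\pi,c,\delta$, binary labels suffice.*

*(ii) There are a Bernoulli null, a Bernoulli alternative and a test martingale of type (A), with $\Delta_i\in\{0,c\}$ and $\mathbb E\Delta_i=c\epsilon$, such that every sequence of procedures with budget $\pi$ has $\liminf_n\mathrm{Loss}(F_n)\ge L(\epsilon)$.*

Thus **the asymptotic minimax loss for e-processes with Lipschitz logarithm is exactly $L(\epsilon)+2(1-\pi)c\epsilon$**. The second term is the cost of letting the base depend on labels that were never seen.

If $\pi>1-e^{-c}$, then $L(\epsilon)\le\kappa\epsilon$ and $L(\epsilon)/\epsilon\to\kappa$ as $\epsilon\to0$ (Lemma A.1). So the constant in Theorem 2.2(iii) is optimal, and the best bound linear in the error for type (B) is $(\kappa+2(1-\pi)c)\epsilon$.

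If $\pi<1-e^{-c}$, then $L(\epsilon)\ge(1-\epsilon)\,\mathrm{kl}(1-\pi\|e^{-c})$, which stays positive as $\epsilon\to0$. With $c=\log(b/a)$, the floor $1-a/b$ is therefore the threshold below which accurate predictions cannot guarantee a small loss. Validity does not need it.

### 2.2 From tests to confidence sequences and general algorithms

Theorem 2.1 places no condition on the policy, so a single stream of coins serves any number of nulls.

**Proposition 2.4.** *For each $\theta\in\Theta$, let $E^{(\theta)}$ be a base e-process for the null $\theta^\star=\theta$. Then for any policy and any audits,*

$$
\mathbb P\Bigl[\forall n:\ \theta^\star\in\{\theta:E_n^{{\rm aud},(\theta)}<1/\alpha\}\Bigr]\ge1-\alpha .
$$

*More generally, any algorithm whose guarantee requires only that its inputs be e-values, or e-processes, keeps that guarantee when they are replaced by (1).*

### 2.3 The asymptotic case: optimal growth and optimal labelling

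We now drop the Lipschitz condition and ask for optimality against each alternative separately. Let $\mathcal Y$ be a compact metric space and $\mathcal P$ a nonempty weakly closed set of laws on it. The null says that the $Z_i$ are i.i.d. with label marginal in $\mathcal P$. The covariate space remains an arbitrary standard Borel space, and we fix a compact metric that generates its $\sigma$-field.

Write $\mathrm{KL}(T\|\mathcal P)=\inf_{P\in\mathcal P}\mathrm{KL}(T\|P)$. Call a base e-process $E_n(Y_{1:n})$ *efficient* if

$$
\liminf_k\ n_k^{-1}\log E_{n_k}(y^{(k)})\ge\mathrm{KL}(T\|\mathcal P)
$$

whenever $n_k\to\infty$ and the empirical measures of $y^{(k)}\in\mathcal Y^{n_k}$ converge weakly to $T$. An efficient base always exists (Lemma A.2).

With $(\phi_j)$ dense in $C(\mathcal X\times\mathcal Y)$, we use the audit

$$
M_n=\sum_{j\ge1}2^{-j}\prod_{i\le n}\frac{e^{\xi_i\phi_j(z_i)}}{1-\pi_i+\pi_ie^{\phi_j(z_i)}},\tag{4}
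$$

which depends on neither the null nor the alternative. For a law $Q$ of $Z$, a Borel policy $\pi:\mathcal X\to[0,1]$ and a budget $\beta\in(0,1]$, put

$$
G(\pi)=\inf_{P:\,P_Y\in\mathcal P}\Bigl\{\mathrm{KL}(Q_X\|P_X)+\mathbb E_Q\bigl[\pi(X)\,\mathrm{KL}(Q_{Y|X}\|P_{Y|X})\bigr]\Bigr\},
\qquad
G^\star(\beta)=\sup_{\mathbb E_Q\pi(X)\le\beta}G(\pi).
$$

**Theorem 2.5.** *Let the base be efficient and the audit be (4). The following hold for every i.i.d. alternative $Q$.*

*(i) If $\pi_i=\pi(X_i)$, then $\liminf_n\frac1n\log E^{\rm aud}_n\ge G(\pi)$ almost surely.*

*(ii) Running (1) on successive blocks gives a policy and an e-process $(F_n)$, neither depending on $Q$, such that almost surely*

$$
\limsup_n\tfrac1n\textstyle\sum_{i\le n}\xi_i\le\beta\qquad\text{and}\qquad\liminf_n\tfrac1n\log F_n\ge G^\star(\beta).
$$

*(iii) Every procedure with $\mathbb E_QN_n\le\beta n$ has $\frac1n\mathbb E_Q\log F_n\le G^\star(\beta)$. If it samples with the fixed policy $\pi$, the bound is $G(\pi)$.*

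After averaging the e-process with the constant 1, Fatou's lemma gives (i) and (ii) in expectation. Also $G(\gamma\pi)\ge\gamma G(\pi)$ for $\gamma\in(0,1]$, so $G^\star(\beta')\le(\beta'/\beta)G^\star(\beta)$ for $\beta'\ge\beta$. An extra $o(n)$ labels therefore do not change the limit in (iii), and both rates are optimal.

For constant $\pi$ we have $G(\pi)\ge\pi\,\mathrm{KL}(Q_Y\|\mathcal P)$, the best rate from the collected labels alone. The construction of Csillag et al. can fall short of this by an arbitrarily large factor. If its factors have null mean at most one, then $a_i\le1$, and the floor forces $b_i\le1/(1-\pi)$. By Jensen's inequality its rate is then at most $\log\frac1{1-\pi}$, however far $Q$ is from the null.

Several ingredients of Theorem 2.5 have precedents. With all labels observed, Ram & Ramdas (2026) obtain optimal growth for weakly compact nulls, and Ramdas (2026) characterizes when countably many block bets attain optimal rates. The split of information into covariate and label terms appears in the lower bound of Ao et al. (2026). What is new is that one fixed transformation preserves efficiency, and that the optimum over policies is attained for a general null.

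## 3. Case Studies

The following examples are theoretical. We report no experiments.

### 3.1 Serial dependence: factors that need a missing label

Let $E_n=\prod_ie_i(Y_{i-1},Y_i)$ with fixed functions $e_i$ taking values in $[a,b]$, where $a>0$. The likelihood ratio of two finite Markov chains with positive transition probabilities has this form. Weighting each factor requires $Y_{i-1}$, which is usually missing.

Each label enters at most two factors, so the base has type (B) with $d_i(y,y')=c\,\mathbf 1\{y\ne y'\}$ and $c=2\log(b/a)$. Bound (3) applies at every labelling rate, with $\epsilon$ the misclassification rate of the predictor.

### 3.2 Mixtures and nuisance parameters

Condition (B) is preserved by mixtures and by positive infima. It therefore holds for bases $\inf_\eta\int\prod_ie(Y_i;\eta,\lambda)\,\nu(d\lambda)$ whenever $\log e$ is uniformly Lipschitz in the label. Formula (2) uses such a base as a black box.

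### 3.3 Unbounded outcomes and causal discovery

The null $\{P:\mathbb E_PY\le1\}$ is weakly closed on the compact space $[0,\infty]$. Taking the label to be $e(Y)$, Theorem 2.5 covers any nonnegative factor $e$ without clipping.

For finite-valued variables, conditional independence is a closed, nonconvex null. Theorem 2.5 gives anytime-valid and growth-optimal tests of it when some variables are costly. These last guarantees are asymptotic, and we do not claim that (1) with the audit (4) is cheap to compute.

## Impact Statement

These results are theoretical. Their validity rests on drawing the labelling coins as specified, and does not extend to labels that go missing through an unknown mechanism.

## A. Proofs

### A.1 Proof of Theorem 2.1 and Proposition 2.4

The set of completions is determined by the observations and contains the true data. This gives the first assertion. The audit property gives $\mathbb E[M_n\mid Z_{1:n}]=1$, so $\mathbb EW_n=\mathbb EE_n$.

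**(i)** We have $\mathbb E[M_n\mid\mathcal F_{n-1},Z_n]=M_{n-1}$, and $E_n$ is measurable with respect to this conditioning. Hence, under the null,

$$
\mathbb E[W_n\mid\mathcal F_{n-1}]=M_{n-1}\mathbb E[E_n\mid\mathcal F_{n-1}]\le W_{n-1}.
$$

Optional stopping shows that $W$, and hence $E^{\rm aud}$, is an e-process.

**(ii)** Fix a data sequence $z$. On coin histories of positive probability with $M_{n-1}>0$, put

$$
r_n(z_{1:n},\xi_{1:n-1})=\pi_n\,M_n\bigl(z_{1:n},(\xi_{1:n-1},1)\bigr)/M_{n-1}\in[0,1].
$$

Put $r_n=\pi_n$ elsewhere. Define new coins recursively by $\xi'_n=\mathbf 1\{U_n\le r_n(Z_{1:n},\xi'_{1:n-1})\}$. By the martingale identity and induction, given the data, the law of $\xi'_{1:n}$ has density $M_n$ with respect to that of $\xi_{1:n}$.

Let $\tau$ be a bounded $(\mathcal F_n)$-stopping time, and let $\tau'$ be the same rule applied to $(Z,\xi')$. Then

$$
\mathbb EW_\tau=\sum_n\mathbb E[E_nM_n\mathbf 1\{\tau=n\}]=\sum_n\mathbb E[E_n\mathbf 1\{\tau'=n\}]=\mathbb EE_{\tau'}.
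$$

Given the whole sequence $(U_i)$, the data keep their law and $\tau'$ is a bounded stopping time of the data alone. So $\mathbb EE_{\tau'}\le1$.

For Proposition 2.4, stop $E^{{\rm aud},(\theta^\star)}$ at the minimum of $n$ and its first time at or above $1/\alpha$. Apply Markov's inequality and let $n\to\infty$. The statement about algorithms is immediate from the theorem. ∎

### A.2 Proof of Theorem 2.2

Consider

$$
M_n(z,\xi)=\prod_{\xi_i=0}\frac{s_ie^{\Delta_i(y_i)}}{1-\pi_i}\prod_{\xi_i=1}\frac{1-s_ie^{\Delta_i(y_i)}}{\pi_i}.
$$

Each factor is a Bernoulli likelihood ratio, so this is an audit. Available quantities are the same for all completions. Every completion $z$ satisfies

$$
E_n(X,\tilde Y)\le E_n(z)\exp\sum_{\xi_i=0}\Delta_i(y_i),
$$

with equality for type (A). Hence $\hat E_n\le E_n(z)M_n(z,\xi)$, again with equality for type (A). This proves the first assertion.

**(i)** For type (A), $\log(E_n/\hat E_n)=-\log M_n(Z,\xi)$. For type (B), the Lipschitz condition gives $E_n(X,\tilde Y)\ge E_n\exp(-\sum_{\xi_i=0}\Delta_i)$, so

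$$
\log(E_n/\hat E_n)\le-\log M_n(Z,\xi)+2\sum_{i\le n}(1-\xi_i)\Delta_i .
$$

Given $\mathcal F_{i-1}$ and $Z_i$, the $i$-th term of $-\log M_n$ has mean $\mathrm{kl}(1-\pi_i\|s_ie^{\Delta_i})$. Its negative part is integrable, because the corresponding factor has mean one. Summing proves (i).

**(ii)** The map $t\mapsto\mathrm{kl}(1-\pi\|se^t)$ is convex on $[0,c]$, so

$$
\mathrm{kl}(1-\pi\|se^{\Delta_i})\le\Bigl(1-\frac{\Delta_i}c\Bigr)\mathrm{kl}(1-\pi\|s)+\frac{\Delta_i}c\,\mathrm{kl}(1-\pi\|se^c).
$$

By (i), the minimizing $s$ has loss at most $L(\epsilon)+2(1-\pi)c\epsilon$, and at most $L(\epsilon)$ for type (A).

To pass to the average we use the universal portfolio argument (Cover, 1991; Blum & Kalai, 1999). As a function $f$ of $v=se^c\in[0,1]$, expression (2) is a constant times a product of $n$ nonnegative affine functions. Hence $f((1-t)v+tu)\ge(1-t)^nf(v)$ for $u\in\{0,1\}$ and $t\in[0,1]$. Integrating on both sides of $v$ gives $\bar E_n=\int_0^1f\ge f(v)/(n+1)$ for every $v$.

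**(iii)** Let $k(t)=\mathrm{kl}(1-\pi\|(1-\pi)e^t)$ for $t\le c$. Then $k(0)=k'(0)=0$, and

$$
k''(t)=\frac{\pi(1-\pi)e^t}{(1-(1-\pi)e^t)^2}
$$

is increasing. So $k(t)/t^2=\int_0^1(1-u)k''(ut)\,du$ is increasing, and $k(t)\le\kappa t^2/c^2$. Now apply (i). ∎

### A.3 Proof of Theorem 2.3

Let $h$ denote the binary entropy.

**Lemma A.1.** *For $\epsilon\in(0,1)$ there are $\omega,\rho\in(0,1)$ with $\omega=\pi\epsilon+(1-\pi)\rho$ and $\frac\rho{1-\rho}=e^c\frac\omega{1-\omega}$ such that, with $J=h(\omega)-\pi h(\epsilon)-(1-\pi)h(\rho)$,*

$$
L(\epsilon)=(1-\pi)\,\mathrm{kl}(\epsilon\|\rho)-\mathrm{kl}(\epsilon\|\omega)=c(\omega-\epsilon)-J .
$$

*In particular $J\le c\omega$. If $\pi>1-e^{-c}$, then $\omega/\epsilon$ is bounded in $\epsilon$, $L(\epsilon)\le\kappa\epsilon$, and $L(\epsilon)/\epsilon\to\kappa$ as $\epsilon\to0$.*

*Proof.* The objective defining $L(\epsilon)$ diverges at both endpoints. Its minimizer $s$ is therefore stationary, which reads

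$$
\frac{\pi(1-\epsilon)}{1-s}+\frac{\pi\epsilon}{1-se^c}=1.\tag{5}
$$

Let $\omega$ be the second summand and $\rho=\omega se^c/(1-\pi)$. Then

$$
\begin{aligned}
\omega(1-se^c)&=\pi\epsilon, &(1-\omega)(1-s)&=\pi(1-\epsilon),\\
\omega se^c&=(1-\pi)\rho, &(1-\omega)s&=(1-\pi)(1-\rho).
\end{aligned}\tag{6}
$$

The last identity follows because the four left sides sum to one. These give $\omega,\rho\in(0,1)$ and the two stated relations.

The function $\ell(t)=\mathrm{kl}(t\|\rho)-\mathrm{kl}(t\|\omega)$ is affine with slope $-c$. Substituting (6) into the objective gives

$$
L(\epsilon)=(1-\pi)\ell(\epsilon)-\pi\,\mathrm{kl}(\epsilon\|\omega),
$$

which is the first formula. Also

$$
J=\pi\,\mathrm{kl}(\epsilon\|\omega)+(1-\pi)\,\mathrm{kl}(\rho\|\omega)=\pi\,\mathrm{kl}(\epsilon\|\omega)-(1-\pi)\ell(\rho).
$$

Adding, $L(\epsilon)+J=(1-\pi)c(\rho-\epsilon)=c(\omega-\epsilon)$.

Now let $\pi>1-e^{-c}$. Equation (5) implies $s\le1-\pi$, so $\omega/\epsilon\le\pi/(1-(1-\pi)e^c)$. As $\epsilon\to0$ we get $\omega\to0$, and then $s\to1-\pi$ by (6). Finally, $\epsilon\,\mathrm{kl}(1-\pi\|se^c)\le L(\epsilon)\le\kappa\epsilon$, where the upper bound comes from the feasible point $1-\pi$. ∎

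The *transcript* of a procedure consists of its random seed and everything it observes. Suppose its likelihood ratio between $Q$ and a null law is $\Lambda$. Then $\mathbb E_Q[F_n/\Lambda]\le1$, so Jensen's inequality gives

$$
\mathbb E_Q\log F_n\le\mathbb E_Q\log\Lambda.\tag{7}
$$

In both constructions below, the covariates are constant and the prediction is $0$.

**Proof of (ii).** Take the null $\mathrm{Bern}(\rho)$, the alternative $\mathrm{Bern}(\epsilon)$, and the factors $e(1)=\omega/\rho$ and $e(0)=(1-\omega)/(1-\rho)$. This is a test martingale with $\Delta_i(1)=c$ and growth rate $\mathrm{kl}(\epsilon\|\rho)-\mathrm{kl}(\epsilon\|\omega)$. By the chain rule,

$$
\mathbb E_Q\log\Lambda=\mathbb E_Q[N_n]\,\mathrm{kl}(\epsilon\|\rho)\le(\pi+o(1))\,n\,\mathrm{kl}(\epsilon\|\rho).
$$

Combine this with (7) and Lemma A.1.

**Proof of (i).** The null will be concentrated on a code. The code is sparse enough to lie far from the data, yet rich enough to match almost anything the procedure sees. The second property is a soft-covering argument in the style of Wyner (1975).

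*Step 1: labels.* Choose an integer $q\ge1$ with

$$
\delta\epsilon\log(q/\epsilon)>(c+1)\omega+2\epsilon.\tag{8}
$$

By Lemma A.1, $q=1$ works when $\pi>1-e^{-c}$ and $\epsilon$ is small.

Let $\mathcal Y=\{0,\dots,q\}$. Put each nonzero symbol at distance $c$ from $0$ and at distance $2c$ from every other nonzero symbol. Let $Q$ give mass $1-\epsilon$ to $0$ and $\epsilon/q$ to each other symbol.

For strings, let $|y|$ count the nonzero entries, and let $\langle y,v\rangle$ count the positions with $y_i=v_i\ne0$. The summed distance is

$$
d(y,v)=c\bigl(|y|+|v|-2\langle y,v\rangle\bigr).\tag{9}
$$

*Step 2: the code.* Put

$$
w=\lfloor\omega n\rfloor,\qquad R=J+\pi h(\epsilon)+\pi\epsilon\log q,\qquad K=\lceil e^{n(R+\epsilon)}\rceil .
$$

Draw $K$ independent uniform strings from $\{v\in\mathcal Y^n:|v|=w\}$. A *pattern* $\sigma$ assigns symbols to some positions. If it assigns $m$ positions, of which $k$ are nonzero, then a uniform string extends it with probability

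$$
p(\sigma)=q^{-k}\binom{n-m}{w-k}\Big/\binom nw .
$$

Suppose $p(\sigma)\ge e^{-n(R+\epsilon/2)}$. By the Chernoff bound, the probability that fewer than $Kp(\sigma)/2$ strings extend $\sigma$ is at most $\exp(-e^{\epsilon n/2}/8)$. There are only $(q+2)^n$ patterns. So for large $n$ we can fix a list $\mathcal C$ of $K$ strings in which every such pattern has at least $Kp(\sigma)/2$ extensions. The list does not depend on the procedure.

*Step 3: null and base.* Define

$$
P=(1-e^{-2cn})\,\mathrm{Unif}(\mathcal C)+e^{-2cn}Q^n,\qquad
E_t=\tfrac12\exp\min_{v\in\mathcal C}d(Y_{1:t},v_{1:t})\quad(t\le n).
$$

On $\mathcal C$ the process equals $1/2$ throughout, and it never exceeds $e^{2cn}/2$. Hence it is an e-process under $P$. It has type (B) by the triangle inequality.

*Step 4: growth of the base.* Under $Q$, $\langle Y,v\rangle$ is $\mathrm{Bin}(w,\epsilon/q)$ for each $v\in\mathcal C$. A union bound over codewords and sets of matching positions gives

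$$
Q^n\Bigl(\max_{v\in\mathcal C}\langle Y,v\rangle\ge(\pi+\delta)\epsilon n\Bigr)\le K\,2^w(\epsilon/q)^{(\pi+\delta)\epsilon n}.
$$

Since $J\le c\omega$ and $h(\epsilon)\le\epsilon\log(1/\epsilon)+\epsilon$, we have $R\le c\omega+\epsilon+\pi\epsilon\log(q/\epsilon)$. By (8), the probability therefore tends to zero. Then (9) yields

$$
\tfrac1n\mathbb E_Q\log E_n\ge c(\omega-\epsilon)+2(1-\pi-\delta)c\epsilon-o(1).\tag{10}
$$

*Step 5: growth of any procedure.* The budget condition provides integers $m=m_n\le n$ with $m/n\to\pi$ and $Q(N_n>m)\to0$. By adding queries whose answers are ignored, we may assume that at least $m$ distinct labels are queried.

Given the seed, a transcript occurs exactly when the labels extend its final pattern $\sigma$. So $\Lambda=Q^n(\sigma)/P(\sigma)$, and $\Lambda\le e^{2cn}$ always.

Under $Q$, successive answers are i.i.d. Thus, with probability tending to one, $\sigma$ assigns exactly $m$ positions and $|k-\epsilon m|\le n^{2/3}$. Uniformly over such patterns, Stirling's formula and $\omega-\pi\epsilon=(1-\pi)\rho$ give

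$$
\begin{aligned}
\tfrac1n\log Q^n(\sigma)&\to-\pi h(\epsilon)-\pi\epsilon\log q=J-R,\\
\tfrac1n\log p(\sigma)&\to-\pi\epsilon\log q+(1-\pi)h(\rho)-h(\omega)=-R.
\end{aligned}
$$

For large $n$, Step 2 then gives $P(\sigma)\ge p(\sigma)/4$, so $\log\Lambda\le nJ+o(n)$ on these patterns. The remaining event contributes at most $o(n)$ to the expectation.

By (7), $\frac1n\mathbb E_Q\log F_n\le J+o(1)$. Subtracting this from (10) and using Lemma A.1 finishes the proof. ∎

### A.4 Proof of Theorem 2.5

**Lemma A.2.** *If $(f_j)$ is dense in $C(\mathcal Y)$, then*

$$
E_n=\inf_{P\in\mathcal P}\sum_{j\ge1}2^{-j}\prod_{i\le n}\frac{e^{f_j(Y_i)}}{\mathbb E_Pe^{f_j}}
$$

*is an efficient base e-process.*

*Proof.* The sum is jointly lower semicontinuous in $P$ and the labels, and $\mathcal P$ is compact, so $E_n$ is Borel. Under each null law it is dominated by a test martingale.

Take a sequence as in the definition of efficiency, and suppose that $n_k^{-1}\log E_{n_k}<g$ along a subsequence. Choose laws $P_k\in\mathcal P$ witnessing this, and pass to a limit $P\in\mathcal P$. Keeping only the $j$-th summand gives $g\ge\mathbb E_Tf_j-\log\mathbb E_Pe^{f_j}$. By the Donsker–Varadhan formula, the supremum of the right side over $j$ is $\mathrm{KL}(T\|P)$. ∎

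Write $P^\pi$ for the law of one round's observation when $Z\sim P$ and the policy is $\pi$. The expression minimized in $G(\pi)$ equals $\mathrm{KL}(Q^\pi\|P^\pi)$.

**Proof of (i).** Work on the almost sure event that the empirical measures of $(X_i,\pi(X_i),\xi_i,Y_i)$ converge weakly to their common law. Suppose that $\liminf\frac1n\log E_n^{\rm aud}<g<\infty$. We must show that $g\ge G(\pi)$.

Along a subsequence there are completions with labels $y^{(n)}$ for which $\frac1n\log(E_nM_n)<g$. By compactness, we may assume that the empirical measures of $(X_i,\pi(X_i),\xi_i,y_i^{(n)})$ converge to a law $T$ of $(x,p,\xi,y)$.

Completing the data changes neither the marginal on $(x,p,\xi)$ nor the restriction to the clopen set $\{\xi=1\}$. So $p=\pi(x)$ holds $T$-almost surely, and the observed part of $T$ has law $Q^\pi$.

Keeping one summand of (4) shows that, along the subsequence,

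$$
\liminf\tfrac1n\log M_n\ge\sup_j\ \mathbb E_T\bigl[\xi\phi_j-\log(1-p+pe^{\phi_j})\bigr]=:I .
$$

The expectation is 1-Lipschitz in $\phi\in L^1(T_{XY})$, so the supremum may be taken over all bounded Borel $\phi$. Let $r(x,y)=T(\xi=1\mid x,y)$, and recall that

$$
\sup_t\{rt-\log(1-p+pe^t)\}=\mathrm{kl}(r\|p).
$$

Enumerate the rationals starting from $0$, and choose at each $(x,y)$ the best $t$ among the first $k$. Monotone convergence as $k\to\infty$ gives $I=\mathbb E_T\,\mathrm{kl}(r\|p)$. Efficiency of the base now implies $g\ge\mathrm{KL}(T_Y\|\mathcal P)+I$.

The last step is the variational description of incomplete data (Csiszár & Tusnády, 1984). Given $P_Y\in\mathcal P$, let $P(dx,dy)=P_Y(dy)\,T(dx\mid y)$. Let $\tilde P$ extend $P$ by $p=\pi(x)$ and a $\mathrm{Bern}(p)$ coin. The chain rule and data processing give

$$
\mathrm{KL}(T_Y\|P_Y)+I=\mathrm{KL}(T\|\tilde P)\ge\mathrm{KL}(Q^\pi\|P^\pi)\ge G(\pi).
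$$

Taking the infimum over $P_Y$ proves $g\ge G(\pi)$.

**Proof of (ii).**

*Step 1: countably many blocks suffice.* To *play* a pair $(\pi,m)$, run the policy $\pi$ on $m$ fresh points with the e-process

$$
B_t=\tfrac12+\tfrac12\min(E_t^{\rm aud},e^{m^2}),\qquad t\le m.
$$

Then $m^{-1}\log B_m\in[-1,m]$. Call its mean under $Q$ $g(\pi,m)$. By (i) and Fatou's lemma, $\liminf_mg(\pi,m)\ge G(\pi)$.

Suppose that $\pi'$ takes values in $[\eta,1-\eta]$ for some $\eta>0$. Wherever $|\pi-\pi'|\le\zeta\eta$, replacing $\pi'$ by $\pi$ multiplies each denominator in (4) by a number in $[1-\zeta,1+\zeta]$, uniformly in $j$ and the label. Couple the coins through the same uniforms. For fixed $m$, bounded convergence then gives $g(\pi,m)\to g(\pi',m)$ as $\pi\to\pi'$ in $L^1(Q_X)$.

Given $\pi$ with $\mathbb E_Q\pi\le\beta$ and $\gamma\in(0,1)$, the policy $\pi'=\gamma\pi+(1-\gamma)\beta/2$ is bounded away from 0 and 1. It satisfies $\mathbb E_Q\pi'<\beta$ and $G(\pi')\ge\gamma G(\pi)$.

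Let $\Pi$ be a countable dense subset of $C(\mathcal X,[0,1])$ containing $0$. List $\Pi\times\mathbb N$ as $(\pi^{(j)},m_j)$, with repetitions if needed, so that $m_j\le j$ and $\pi^{(1)}=0$. Write $g_j=g(\pi^{(j)},m_j)$ and $\beta_j=\mathbb E_Q\pi^{(j)}(X)$. Since $\Pi$ is dense among policies in $L^1(Q_X)$, the preceding observations give

$$
\sup\{g_j:\beta_j<\beta\}\ge G^\star(\beta).\tag{11}
$$

*Step 2: the schedule.* Epoch $k=1,2,\dots$ has two phases.

In the first phase, label $k^8$ points without betting. For each $j\le k$, take $k^7$ disjoint blocks of length $m_j$ from them. Let $\hat g_j$ be the average of $m_j^{-1}\log B_{m_j}$ over these blocks, with the coins integrated out. Let $\hat\beta_j$ be the sample mean of $\pi^{(j)}(X)$.

In the second phase, choose $j_k\le k$ to maximize $\hat g_j$ subject to $\hat\beta_j\le\beta$. The index $1$ always qualifies. Play the chosen pair $\lceil k^9/m_{j_k}\rceil$ times.

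Let $F_n$ be the product of the values of all blocks begun by time $n$, with the current block taken at its running value. At a bounded stopping time, $F$ is a finite product of stopped block values, where blocks not yet begun count as 1. Under the null, Theorem 2.1 shows that each has conditional mean at most one given the past at its start. So $F$ is an e-process.

*Step 3: growth and budget.* In epoch $k$, consider the $2k$ estimates, together with the realized growth rate and label frequency of the second phase. Each is an average of at least $k^7$ conditionally i.i.d. variables in $[-1,k]$. By Chebyshev's inequality, each misses its conditional mean by more than $1/k$ with probability at most $k^{-3}$. By Borel–Cantelli, almost surely none does so for large $k$.

Fix $j$ with $\beta_j<\beta$. In every sufficiently late second phase, the growth rate is at least $g_j-3/k$ and the label frequency is at most $\beta+2/k$. The first phases and the unfinished epoch occupy $o(n)$ of the first $n$ rounds, and they lower $\log F_n$ by at most $\log2$ per round. Together with (11), this proves (ii).

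**Proof of (iii).** Let

$$
\bar\pi(x)=\frac1n\sum_{i\le n}Q(\text{label }i\text{ is queried}\mid X_i=x),
$$

so that $\mathbb E_Q\bar\pi(X)\le\beta$. For any null law $P$, the chain rule shows that the relative entropy between the two laws of the transcript is

$$
n\Bigl\{\mathrm{KL}(Q_X\|P_X)+\mathbb E_Q\bigl[\bar\pi(X)\,\mathrm{KL}(Q_{Y|X}\|P_{Y|X})\bigr]\Bigr\}.
$$

Apply (7) whenever this is finite, and take the infimum over $P$. This gives $\frac1n\mathbb E_Q\log F_n\le G(\bar\pi)\le G^\star(\beta)$. Under a fixed policy, $\bar\pi=\pi$. ∎
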